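# The Minimax Regret of Online Knowledge Distillation with Reward Guidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online preference-based knowledge distillation (PbKD), a student learns from comparisons between its own responses and those of a fixed teacher. For linear rewards of dimension $d$ and norm at most $B$, Jia (2025) states a regret bound of $\tilde{\mathcal O}(e^{2B}d\sqrt T)$. We determine the minimax regret up to universal constants, for all $d\ge3$, $B>0$, $T\ge1$ and failure probabilities $\delta\le1/8$. It is

$$T\,\min\Big\{B,\ \log\Big(1+e^{B}\sqrt{d\,(d+\log(1/\delta))/T}\Big)\Big\}.$$

We then show that the exponential factor shrinks when the best student is close to the teacher in reward, and we find its optimal exponent for every size of this gap. When the gap is zero, the factor is $e^{2B/(3\sqrt3)}\approx e^{0.385B}$.

## 1 Introduction

Large language models are expensive to serve, and knowledge distillation (KD) [2] is a standard way to obtain cheaper ones. A small student usually cannot reproduce its teacher, so it must decide which of the responses within its reach are best. Preference feedback supplies this information.

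Jia [1] formalized this idea as online PbKD. In each round, one student response is compared with one teacher response, and regret is measured against the best policy in the student class. For linear rewards, the main online guarantee [1, Theorem 2] has the form

$$\mathcal O\Big((1+e^{2B})\sqrt{dT\,\log\big(1+\tfrac{TB}{d\lambda_1}\big)\big(d\log(BT)+\log(1/\delta)\big)}\Big),\tag{1}$$

where $\lambda_1$ is a coverage constant of the initial student.

The exponential factor arises because a lopsided comparison carries little information. Recent algorithms remove it from the leading term by choosing *both* responses [6, 7, 8, 9]. PbKD does not allow this, since one response always comes from the teacher. This leaves two questions. What is the optimal regret under this restriction? How does it depend on the capacity gap between teacher and student?

We answer the first question with **Phased PbKD** (Theorem 1) and a matching lower bound (Theorem 2). In particular, the regret is at most

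$$\mathcal O\big(e^{B}\sqrt{dT(d+\log(1/\delta))}\big).$$

This bound has no extra logarithms, no polynomial factors in $B$, no coverage constant and no lower-order term. For short horizons the optimal rate is smaller still, as the formula in the abstract shows.

We answer the second with **Gap-Aware PbKD** (Theorems 3 and 4). Suppose the rewards of the best student are within $G$ of the teacher's. Then the regret is $de^{\Gamma/2}\sqrt T$ up to logarithms and powers of $B$, for an explicit exponent $\Gamma\le\min\{2B,\ 0.77B+2G/3\}$. No $\sqrt T$ bound valid at all horizons can have a smaller exponent.

## 2 Related Work

**Comparisons with a Fixed Policy.** Online preference learning with regret exponential in the reward range is analyzed in [1, 3, 4]. Li and Yan [5] show that particular algorithms comparing against a fixed reference can stall for exponentially long. Our lower bounds apply to every algorithm in the PbKD protocol.

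**Comparisons of Two Chosen Responses.** Let $\kappa\asymp e^{2B}$ be the largest inverse slope of the sigmoid. Chen et al. [6] obtain sample complexity polynomial in the reward range by updating the opponent. Di et al. [7] remove $\kappa$ from the leading regret term. Ben Yahmed et al. [8] and Zhang et al. [9] do so for general reward classes, with linear-case bounds $\tilde{\mathcal O}(d\sqrt T+\kappa d^3)$ and $\tilde{\mathcal O}(d\sqrt{BT}+\kappa^2B^2d^2)$. Theorem 2 rules out such bounds for PbKD.

**Logistic and Linear Bandits.** The upper bounds closest to Theorem 1 are the $\tilde{\mathcal O}(d\sqrt{\kappa T})$ regret of Faury et al. [10] and the $\tilde{\mathcal O}(d\sqrt{\kappa/T})$ suboptimality of Das et al. [11], both in other protocols. Replacing $\kappa$ by $\sqrt\kappa$ is therefore a known idea, but these analyses lose logarithms and powers of $B$. Bounds based on local curvature [10, 12] carry an additive term proportional to $\kappa$ for general action sets. Lower bounds on the initial exploration period appear in [13, 14, 15], and Theorem 4 follows their idea of hiding the good action in high dimension. For ordinary linear bandits, Wang [16] obtains $\mathcal O(d\sqrt T)$ expected regret from phased elimination by letting later phases fail more often. We use the same device.

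**Technical Tools.** The exponential loss as an estimator of log-odds comes from boosting [17], and the unit variance of its score is used in interaction screening [18]. Our design combines Kiefer–Wolfowitz design with a truncated form of $\ell_1$ Lewis weights [19]. The testing arguments for Theorem 2 follow [20, Chapters 17 and 24]. Lemma 4 is the usual likelihood argument [1, 21], and the averaging in Lemma 5 is online gradient descent [22].

## 3 Problem Formulation

Prompts $x$ are drawn from $d_0$, and a policy $\pi$ generates a response $\tau\sim\pi\mid x$. Its value under a reward $r$ is $J(\pi,r)=\mathbb E[r(x,\tau)]$. The teacher is $\pi_E$. The student class $\Pi$ is an arbitrary set of possibly stochastic policies that contains a best student $\pi^*\in\arg\max_{\pi\in\Pi}J(\pi,r^*)$. We use the assumptions of [1].

**Assumption 1 (Realizability, Linearity and Boundedness).** Rewards have the form $r_\theta=\theta^\top\phi$, where $\phi(x,\tau)\in\mathbb R^d$ and $\|\phi(x,\tau)\|\le1$. The true reward is $r^*=r_{\theta^*}$ for some $\theta^*\in\Theta=\{\theta:\|\theta\|\le B\}$.

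**Preference Learning.** Running a student $\pi$ means drawing $x\sim d_0$, $\tau_0\sim\pi_E\mid x$ and $\tau_1\sim\pi\mid x$. We write $\mathbb E_\pi$ and $\mathbb P_\pi$ for this experiment, and put

$$z=\phi(x,\tau_0)-\phi(x,\tau_1).$$

Thus $\|z\|\le2$ and $J(\pi_E,r_\theta)-J(\pi,r_\theta)=\mathbb E_\pi[\theta^\top z]$. We call $u=\theta^{*\top}z\in[-2B,2B]$ the *margin*. The label $y\in\{\pm1\}$ equals $1$ when the teacher is preferred. It follows the Bradley–Terry–Luce (BTL) law $\mathbb P(y\mid x,\tau_0,\tau_1)=\sigma(yu)$, where $\sigma(u)=1/(1+e^{-u})$.

**Online Protocol.** As in [1], the learner is given $\phi,d_0,\pi_E$ and $\Pi$. It also knows $B$ and the horizon $T$. In round $t$ it chooses $\pi^t\in\Pi$, possibly at random, runs it, and observes the prompt, both responses and the label. Its regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\big(J(\pi^*,r^*)-J(\pi^t,r^*)\big).$$

Throughout, $C$ denotes a universal constant, $\|h\|_V^2=h^\top Vh$, and all selections are taken to be measurable.

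**Remark 1 (The Min-Max Rule Does Not Explore).** Algorithm 2 of [1] records the teacher as the winner of every comparison, while its analysis uses BTL labels. We follow the analysis. With either kind of label, the min-max rule of that algorithm can have linear regret.

To see this, take $d=B=\theta^*=1$, a teacher with feature $0$, and two students with features $0$ and $1$. Start from the second student. After its one comparison, the likelihood objective of [1] varies by $1/2$ over $\Theta$, so any slack $\zeta_t\ge1/2$ retains all of $\Theta$. The rule then selects the first student, whose worst-case gap to the teacher is $0$ rather than $1$. All later comparisons have $z=0$, and $\mathrm{Reg}_T=T$.

The proof in [1] also treats $\pi^t$ as a maximizer of uncertainty, which fails in this example. We therefore regard (1) as a benchmark rate and use different algorithms.

Section 4 treats the worst case, and Section 5 treats the dependence on the capacity gap. All proofs are in the Appendix.

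## 4 Phased Preference-based Knowledge Distillation

### 4.1 Algorithm

The basic step $\mathrm{Batch}(\mathcal A,D,n,\delta)$ spends $n$ comparisons on students from $\mathcal A\subseteq\Pi$ to estimate the margin on a Borel set $D\subseteq\mathbb R^d$. Its parameters are

$$\begin{gathered}\Lambda=d+\log\tfrac1\delta,\qquad \eta=e^B\sqrt{d\Lambda/n},\qquad \lambda=256\,d\Lambda^2/n^2,\\ \zeta=4(1+\eta)\sqrt{\Lambda/n},\qquad Q=200\,\eta(1+\eta),\qquad \ell=\log(1+Q).\end{gathered}\tag{2}$$

For $V\succ0$, define the weight $\omega_V(z)=\mathbf 1\{z\in D\}\min\{1,\sqrt d/\|z\|_{V^{-1}}\}$. Lemma 1 constructs a finitely supported distribution $\rho$ on $\mathcal A$ and a matrix $V$ with

$$V=\lambda I+\mathbb E_{\rho}[\omega_V(z)zz^\top],\qquad \sup_{\pi\in\mathcal A}\mathbb E_\pi\big[\mathbf 1\{z\in D\}\|z\|_{V^{-1}}\big]\le4\sqrt d,\tag{3}$$

where $\mathbb E_\rho=\mathbb E_{\pi\sim\rho}\mathbb E_\pi$. The batch runs $n$ students drawn independently from $\rho$ and returns

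$$\mathcal C=\{\theta\in\Theta:\|\psi(\theta)\|_{V^{-1}}\le\zeta\},\qquad \psi(\theta)=\frac1n\sum_{i=1}^n\omega_V(z_i)\,y_i\,e^{-y_i\theta^\top z_i/2}z_i .$$

Up to a constant factor, $\psi$ is the gradient of a weighted exponential loss. The gradient noise of this loss has the same variance at every margin, and its curvature is always at least $e^{-B}/4$. This lets us avoid the self-concordance arguments that cost powers of $B$.

Each phase uses two batches. The first locates the region where comparisons may be almost maximally lopsided, and the second estimates the margin outside it. Inside the region, the norm constraints nearly determine the margin.

> **Algorithm 1: Phased PbKD**
>
> Set $\mathcal A_1=\Pi$. For $j=1,2,\dots$, until $T$ comparisons have been used:
>
> 1. Set $n_j=2^{j-1}$ and $\delta_j=\delta n_j/(2T)$. Let $\ell_j$ be given by (2) for $(n_j,\delta_j)$.
> 2. Compute $\mathcal C_j=\mathrm{Batch}(\mathcal A_j,\mathbb R^d,n_j,\delta_j)$. Choose $\hat\theta\in\mathcal C_j$, or $\hat\theta=0$ if this set is empty.
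> 3. Set $D=\{z:|\hat\theta^\top z|\le2B-24\ell_j\}$ and compute $\mathcal C'_j=\mathrm{Batch}(\mathcal A_j,D,n_j,\delta_j)$.
> 4. Let $\mathcal A_{j+1}$ consist of the policies that maximize $J(\cdot,r_\theta)$ over $\mathcal A_j$ for some $\theta\in\mathcal C_j\cap\mathcal C_j'$. If there are none, set $\mathcal A_{j+1}=\mathcal A_j$.

### 4.2 Learning Guarantee

**Definition 1 (Minimax Rate).** Let

$$\eta_T=e^B\sqrt{\frac{d\,(d+\log(1/\delta))}{T}},\qquad \varepsilon_T=\min\{B,\ \log(1+\eta_T)\}.$$

**Theorem 1 (Regret).** *Let Assumption 1 hold, and let $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le C\,T\varepsilon_T\le C\,e^B\sqrt{dT\,(d+\log(1/\delta))}.$$

*The same bounds hold for $\mathbb E[\mathrm{Reg}_T]$.*

**Theorem 2 (Matching Lower Bound).** *Let $d\ge3$, $B>0$, $T\ge1$ and $\delta\in(0,1/8]$. For every algorithm, there is an instance satisfying Assumption 1, with one prompt and a deterministic teacher, on which*

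$$\mathbb P\big(\mathrm{Reg}_T\ge T\varepsilon_T/30\big)>\delta .$$

**Remark 2 (Convergence Rate and Complexity).** Taking $\delta=1/8$ shows that, for $d\ge3$, the minimax expected regret is of order

$$T\min\{B,\ \log(1+de^B/\sqrt T)\}.$$

For large $B$ there are three regimes:

- For $T\le d^2$, the average regret is of order $B$.
- For $d^2\le T\le d^2e^{2B}$, it is of order $1+\log(d^2e^{2B}/T)$.
- For $T\ge d^2e^{2B}$, it is of order $de^B/\sqrt T$.

For small $\epsilon$, the number of rounds needed for average regret $\epsilon$ is of order $e^{2B}d(d+\log(1/\delta))/\epsilon^2$. The bound (1) gives $e^{4B}$ in place of $e^{2B}$, with additional logarithms.

## 5 Gap-Aware Preference-based Knowledge Distillation

### 5.1 Algorithm

In the instances behind Theorem 2, every student is far worse than the teacher. We say that the *capacity gap is at most $G$* if $\mathbb P_{\pi^*}(|u|>G)=0$. This always holds for $G=2B$. It places no restriction on the margins of other students, so the learner may still have to find $\pi^*$ through very lopsided comparisons.

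Algorithm 2 uses a likelihood confidence set, as in [1]. It chooses optimistically and penalizes predicted margins beyond $G$.

> **Algorithm 2: Gap-Aware PbKD**
>
> Input $G\in[0,2B]$, and set $\beta=1+d\log(1+4BT)+\log(1/\delta)$. For $t=1,\dots,T$:
>
> 1. Let $L_t(\theta)=\sum_{s<t}\log\sigma(y_s\theta^\top z_s)$ and $\mathcal R_t=\{\theta\in\Theta:L_t(\theta)\ge\max_\Theta L_t-2\beta\}$.
> 2. Choose $(\theta_t,\pi^t)\in\mathcal R_t\times\Pi$ to minimize, to within $1/T$,
> $$\mathbb E_\pi[\theta^\top z]+4B\,\mathbb P_\pi(|\theta^\top z|>G).$$
> 3. Run $\pi^t$ and observe $(z_t,y_t)$.

### 5.2 Learning Guarantee

**Definition 2 (Critical Margin).** For $G\in[0,2B]$, let $a\in[1/\sqrt3,1]$ solve

$$a+a^3-\sqrt{(1-a^2)(1-a^4)}=G/B.\tag{4}$$

The left side increases strictly from $0$ to $2$ on this interval, so $a$ is unique. The *critical margin* is $\Gamma=B(a+a^3)\in[G,2B]$.

**Theorem 3 (Gap-Dependent Regret).** *Let Assumption 1 hold with $B\ge1$, and let $G\in[0,2B]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 satisfies*

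$$\mathrm{Reg}_T\le C\,B\big(B+\sqrt{d\log(1+T)}\big)\,e^{\Gamma/2}\sqrt{\beta T}\;+\;4BT\,\mathbb P_{\pi^*}(|u|>G).$$

*The last term vanishes when the capacity gap is at most $G$.*

**Theorem 4 (Optimality of the Exponent).** *Let $B\ge3$, $d\ge101B^3$, $G\in[0,2B]$ and*

$$T\le\frac{(d-1)^2e^{\Gamma-5}}{16B^4}.$$

*For every algorithm, there is an instance satisfying Assumption 1, with capacity gap at most $G$, on which $\mathbb P(\mathrm{Reg}_T\ge T)\ge1/2$.*

**Remark 3 (Convergence Rate and Complexity).** Under the conditions of Theorem 4, any bound $A\sqrt T$ valid at all horizons needs $A\ge de^{\Gamma/2}/(CB^2)$. Theorem 3 matches this up to logarithms and powers of $B$. Up to the same factors, $d^2e^\Gamma$ rounds are necessary and sufficient to bring the average regret below $1$.

By Cauchy–Schwarz,

$$\frac{3\Gamma-2G}{B}=a(1+a^2)+2\sqrt{(1-a^2)(1-a^4)}\le\sqrt{(1+a^2)^2+4(1-a^4)}\le\frac4{\sqrt3},$$

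with equality at $G=0$. Hence $e^{\Gamma/2}\le e^{0.385B+G/3}$. For bounded $G$, the exponential part of the required horizon is about $e^{0.77B}$. A regret bound with an additive $\kappa$ term requires $e^{2B}$.

## 6 Conclusion

We determined the minimax regret of online PbKD with linear rewards up to universal constants. We also found the optimal exponential factor in a $\sqrt T$ bound as a function of the capacity gap. Comparing only against the teacher costs a factor $e^B$ in the worst case, and about $e^{0.385B}$ when some student matches the teacher's reward.

**Limitations.** The results concern linear rewards and a known prompt distribution and teacher. We make no claim of computational efficiency and report no experiments. Algorithm 2 takes $G$ as an input. Theorem 4 requires high dimension, and it does not show that Theorem 3 is tight at horizons far beyond $d^2e^\Gamma$.

# Appendix

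## A Supporting Lemmas

We use the following standard facts.

- **Matrix Chernoff [23].** Suppose independent positive semidefinite $d\times d$ matrices have norm at most $R$, and their means sum to $nI$. Then their sum is $\succeq\frac n2I$ with probability at least $1-de^{-n/(8R)}$.
- **Bernstein [24].** Consider $n$ independent centered variables with variance at most $1$ and absolute value at most $R$. Their mean is at most $\sqrt{2x/n}+Rx/(3n)$ with probability at least $1-e^{-x}$.
- **Nets.** A ball of radius $R$ in $\mathbb R^d$ has an $\epsilon$-net of size at most $(1+2R/\epsilon)^d$.
- **Ville.** A nonnegative supermartingale starting at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.
- **Pinsker and Bretagnolle–Huber [20].** For laws $P,P'$ and an event $E$, we have $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$ and $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.

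### A.1 A Weighted Design

**Lemma 1 (Existence of the Design).** *For every nonempty $\mathcal A\subseteq\Pi$, Borel set $D$ and $\lambda>0$, there are a finitely supported $\rho$ and a matrix $V$ satisfying (3).*

*Proof.* Write $M_\rho(V)=\mathbb E_\rho[\omega_V(z)zz^\top]$. This map is continuous and monotone in $V\succ0$ for the semidefinite order. It satisfies

$$M_\rho(V)\preceq4I,\qquad M_\rho(c^2V)\succeq cM_\rho(V)\quad(0<c\le1).$$

Call $(\rho,V)$ a *solution* if $V=\lambda I+M_\rho(V)$. If $\lambda I\preceq V\preceq\lambda I+M_\rho(V)$, then iterating $V\mapsto\lambda I+M_\rho(V)$ gives a bounded increasing sequence. Its limit is a solution dominating $V$. Starting from $\lambda I$ and any point mass $\rho$ gives a first solution.

Suppose $(\rho,V)$ is a solution and $\mathrm{tr}(V^{-1}M_\pi(V))>3d$ for some $\pi\in\mathcal A$. For $\alpha\in(0,1)$, let $\rho'$ mix $\rho$ and $\pi$ with weights $1-\alpha$ and $\alpha$. Put

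$$V'=\lambda I+(1-\alpha)M_{\rho'}(V)\succeq(1-\alpha)^2\big(V+\alpha M_\pi(V)\big).$$

Since $V'\succeq(1-\alpha)^2V$, we have $M_{\rho'}(V')\succeq(1-\alpha)M_{\rho'}(V)$. Hence $\lambda I\preceq V'\preceq\lambda I+M_{\rho'}(V')$, and there is a solution $(\rho',V'')$ with $V''\succeq V'$.

The eigenvalues of $V^{-1}M_\pi(V)$ lie in $[0,4/\lambda]$. Using $\log(1+x)\ge x/(1+x)$,

$$\log\det V''-\log\det V\ge2d\log(1-\alpha)+\frac{3d\alpha}{1+4\alpha/\lambda}.$$

For a small enough $\alpha$ depending only on $\lambda$, the right side is a fixed positive number. All solutions satisfy $\lambda I\preceq V\preceq(\lambda+4)I$. So after finitely many such steps, $\mathrm{tr}(V^{-1}M_\pi(V))\le3d$ for every $\pi\in\mathcal A$. The second part of (3) follows by taking expectations in

$$\mathbf 1\{z\in D\}\|z\|_{V^{-1}}\le\sqrt d+\omega_V(z)\|z\|_{V^{-1}}^2/\sqrt d.\qquad\square$$

### A.2 Confidence Sets from the Exponential Loss

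**Lemma 2 (One Batch).** *With probability at least $1-2\delta$, the set $\mathcal C=\mathrm{Batch}(\mathcal A,D,n,\delta)$ contains $\theta^*$ and has the following property. Let $\theta,\theta'\in\mathcal C$ and $b\ge0$ satisfy $|(\theta+\theta')^\top z|\le4b$ for all $z\in D$ with $\|z\|\le2$. Then*

$$\sup_{\pi\in\mathcal A}\mathbb E_\pi\big[\mathbf 1\{z\in D\}\,|(\theta-\theta')^\top z|\big]\le Qe^{b-B}.$$

*Proof.* Write $\omega_i=\omega_V(z_i)$ and $\hat M=\frac1n\sum_i\omega_iz_iz_i^\top$.

**Step 1. The empirical covariance.** Each matrix $\omega_iV^{-1/2}z_iz_i^\top V^{-1/2}$ has norm at most

$$\sqrt d\,\|z_i\|_{V^{-1}}\le2\sqrt{d/\lambda}=n/(8\Lambda).$$

Add the deterministic matrix $n\lambda V^{-1}$, split into equal pieces that obey the same bound. By (3), the means sum to $nI$. Matrix Chernoff gives $\lambda I+\hat M\succeq V/2$, except with probability $de^{-\Lambda}\le\delta$.

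**Step 2. The score at the truth.** Put $\xi=ye^{-yu/2}$. Since $\sigma(u)=e^u\sigma(-u)$,

$$\mathbb E[\xi\mid z]=0,\qquad \mathbb E[\xi^2\mid z]=\sigma(u)e^{-u}+\sigma(-u)e^u=1,\qquad|\xi|\le e^B.$$

For $\|v\|\le1$, the variable $\omega_V(z)\,\xi\,v^\top V^{-1/2}z$ is therefore centered and bounded by $e^B\sqrt d$. Its variance is at most $1$, by (3) and $\omega_V^2\le\omega_V$.

Apply Bernstein's inequality with $x=2\Lambda$ on a $\frac12$-net of the unit ball. Except with probability $5^de^{-2\Lambda}\le\delta$,

$$\|\psi(\theta^*)\|_{V^{-1}}\le4\sqrt{\frac\Lambda n}+\frac{4e^B\sqrt d\,\Lambda}{3n}\le\zeta .$$

Thus $\theta^*\in\mathcal C$.

**Step 3. The diameter.** Let $h=\theta-\theta'$. Since $x\sinh(x/4)\ge x^2/4$,

$$2\zeta\|h\|_V\ge h^\top\big(\psi(\theta')-\psi(\theta)\big)=\frac2n\sum_i\omega_i\,e^{-y_i(\theta+\theta')^\top z_i/4}\,(h^\top z_i)\sinh\frac{h^\top z_i}4\ge\frac{e^{-b}}2\,h^\top\hat Mh .$$

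By Step 1 and $\|h\|\le2B$, we get $\|h\|_V^2\le8\lambda B^2+8e^b\zeta\|h\|_V$. Hence $\|h\|_V\le8e^b\zeta+B\sqrt{8\lambda}$. By Cauchy–Schwarz and (3), the supremum in the lemma is at most

$$4\sqrt d\,\|h\|_V\le128\,e^{b-B}\eta(1+\eta)+182\,Be^{-2B}\eta^2\le Qe^{b-B}.$$

The last step uses $Be^{-B}\le1/e$ and $b\ge0$. $\square$

**Lemma 3 (Two Batches).** *Consider a completed phase $j$, and condition on its past. With probability at least $1-4\delta_j$, we have $\theta^*\in\mathcal C_j\cap\mathcal C_j'$, and all $\theta,\theta'\in\mathcal C_j\cap\mathcal C_j'$ satisfy*

$$\mathrm{dist}(\theta,\theta'):=\sup_{\pi\in\mathcal A_j}\mathbb E_\pi|(\theta-\theta')^\top z|\le145\,\ell_j.$$

*Proof.* Apply Lemma 2 to both batches, conditioning on the first when treating the second. Drop the index $j$, and note that $Qe^{-\ell}=Q/(1+Q)\le\ell$. Call $\theta_1,\theta_2\in\Theta$ *aligned* if $\theta_1^\top\theta_2\ge B^2-4B\ell$.

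**Step 1. Pairs that are not aligned.** If $\theta_1,\theta_2\in\mathcal C$ are not aligned, then $\|\theta_1+\theta_2\|^2<4B^2-8B\ell$. This gives $\ell<B/2$ and $\|\theta_1+\theta_2\|\le2(B-\ell)$. Lemma 2 for the first batch, with $b=B-\ell$, yields $\mathrm{dist}(\theta_1,\theta_2)\le\ell$.

The claim follows if $\theta$ and $\theta'$ are not aligned. By the triangle inequality, it also follows if neither is aligned with $\hat\theta$. After exchanging names if needed, we may assume that $\theta$ is aligned with both $\hat\theta$ and $\theta'$.

**Step 2. Aligned pairs.** For $p,q,r$ in the unit ball, expanding $\|p+r-2q\|^2\ge0$ gives

$$1-p^\top r\le2(1-p^\top q)+2(1-q^\top r).$$

Take $(p,q,r)=(\theta_2/B,\theta_1/B,z/2)$. For aligned $\theta_1,\theta_2$ and $\|z\|\le2$, we obtain

$$0\le2B-\theta_2^\top z\le16\ell+2(2B-\theta_1^\top z).\tag{5}$$

Suppose $z\in D$. Apply (5) to $\pm z$ with $(\theta_1,\theta_2)=(\theta,\hat\theta)$. This gives $|\theta^\top z|\le2B-4\ell$, and so $|(\theta+\theta')^\top z|\le4(B-\ell)$. If $D$ is nonempty, then $B-\ell\ge0$. By Lemma 2 for the second batch, $D$ contributes at most $\ell$ to $\mathrm{dist}(\theta,\theta')$.

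Suppose $z\notin D$. After changing the sign of $z$ if needed, $2B-\hat\theta^\top z<24\ell$. Two applications of (5) give

$$0\le2B-\theta^\top z\le64\ell,\qquad0\le2B-\theta'^\top z\le144\ell.$$

Hence $|(\theta-\theta')^\top z|\le144\ell$. Adding the two contributions proves the claim. $\square$

### A.3 Confidence Sets from the Likelihood

**Lemma 4 (Likelihood Confidence Sets).** *Let $m=96e^{\Gamma+3}\beta$. In Algorithm 2, with probability at least $1-\delta$, the following holds for all $t\le T$: we have $\theta^*\in\mathcal R_t$, and every $\theta\in\mathcal R_t$ satisfies*

$$\sum_{s<t}\mathbb E_{\pi^s}\big[\mathbf 1\{|u|\le\Gamma+2\}\min\{1,(u-\theta^\top z)^2\}\big]\le m,\tag{6}$$

$$\sum_{s<t}\mathbb P_{\pi^s}\big(u>\Gamma+2,\ \theta^\top z<\Gamma+1\big)\le m.\tag{7}$$

*Proof.* Let $F(u)=\arcsin\sqrt{\sigma(u)}$, so that $F'(u)=1/(4\cosh(u/2))\in[e^{-|u|/2}/4,\,1/4]$. The squared Hellinger distance between two label distributions is

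$$\mathsf H(u,u')=1-\sqrt{\sigma(u)\sigma(u')}-\sqrt{\sigma(-u)\sigma(-u')}=1-\cos\big(F(u)-F(u')\big).$$

It is $\frac14$-Lipschitz in $u'$. Since $1-\cos x\ge x^2/3$ for $|x|\le2$,

$$\mathsf H(u,u')\ge\frac1{48}\Big(\int_{u'}^ue^{-|x|/2}\,dx\Big)^2.\tag{8}$$

For fixed $\theta$, put

$$Z_t(\theta)=\tfrac12\big(L_t(\theta)-L_t(\theta^*)\big)+\sum_{s<t}\mathbb E_{\pi^s}\mathsf H(u,\theta^\top z).$$

In round $s$, the square root of the likelihood ratio has conditional mean $1-\mathbb E_{\pi^s}\mathsf H\le e^{-\mathbb E_{\pi^s}\mathsf H}$. So $e^{Z_t(\theta)}$ is a supermartingale.

Apply Ville's inequality on a $\frac1{2T}$-net of $\Theta$. Moving to the nearest net point changes each margin by at most $1/T$, and hence changes $Z_t$ by at most $1$. With probability at least $1-\delta$, therefore, $Z_t(\theta)\le\beta$ for all $t\le T$ and $\theta\in\Theta$.

On this event $\theta^*\in\mathcal R_t$, because $\mathsf H\ge0$. Every $\theta\in\mathcal R_t$ also satisfies $\sum_{s<t}\mathbb E_{\pi^s}\mathsf H(u,\theta^\top z)\le2\beta$. To obtain (6), restrict the integral in (8) to points within distance $1$ of $u$. To obtain (7), restrict it to $[\Gamma+1,\Gamma+2]$. $\square$

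### A.4 Counting Lopsided Comparisons

The next lemma produces the exponent $\Gamma$. It relies on the fact that the student cannot influence the law of the teacher's feature.

**Lemma 5 (Few Margins Exceed the Critical Margin).** *Let $B,m\ge1$. Let $(\theta_t,\pi^t)_{t\le T}$ be any sequence in $\Theta\times\Pi$ such that (7) holds with $\theta=\theta_t$ for each $t$. Define $\mathcal S_t=\{u>\Gamma+2,\ \theta_t^\top z\le G\}$. Then*

$$S:=\sum_{t=1}^T\mathbb P_{\pi^t}(\mathcal S_t)\le13B\sqrt{mT}.$$

*Proof.* Let $f=\phi(x,\tau_0)$. Its law $\nu$ is the same under every student. Define the following functions of $f$:

$$q_t=\mathbb P_{\pi^t}(\mathcal S_t\mid f),\qquad g_t=-\mathbb E_{\pi^t}[\mathbf 1_{\mathcal S_t}\,\phi(x,\tau_1)\mid f]/q_t,$$

with $g_t=0$ when $q_t=0$. Then $\|g_t\|\le1$, and $\theta_t^\top(f+g_t)\le G$ whenever $q_t>0$. Put $\alpha=1/\sqrt{mT}\le1$, and define

$$\bar g_1=0,\qquad\bar g_{t+1}=\bar g_t+\alpha q_t(g_t-\bar g_t).$$

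Each $\bar g_t$ lies in the unit ball. We bound

$$U=\sum_t\mathbb E_{f\sim\nu}\big[q_t\,\theta_t^\top(f+\bar g_t)\big]$$

from both sides.

**Step 1. A lower bound from the data.** Let $\chi_t=\prod_{s<t}(1-\alpha q_s)$. The vector $f+\bar g_t$ is a convex combination of $f$, with weight $\chi_t$, and the vectors $f+g_s$ for $s<t$, with weights $\alpha q_s\prod_{s<i<t}(1-\alpha q_i)$.

Let $p_{t,s}=\mathbb P_{\pi^s}(u>\Gamma+2,\ \theta_t^\top z<\Gamma+1\mid f)$. Since $\Gamma+1+2B\le5B$,

$$q_s\,\theta_t^\top(f+g_s)=\mathbb E_{\pi^s}[\mathbf 1_{\mathcal S_s}\theta_t^\top z\mid f]\ge(\Gamma+1)q_s-5Bp_{t,s}.$$

Also $\theta_t^\top f\ge\Gamma+1-5B$. Taking the convex combination gives

$$\theta_t^\top(f+\bar g_t)\ge\Gamma+1-5B\Big(\chi_t+\alpha\sum_{s<t}p_{t,s}\Big).$$

Telescoping gives $\sum_tq_t\chi_t\le1/\alpha$, and (7) gives $\mathbb E_\nu\sum_{s<t}p_{t,s}\le m$. Since $q_t\le1$,

$$U\ge(\Gamma+1)S-5B(1/\alpha+\alpha mT).\tag{9}$$

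**Step 2. An upper bound from the geometry.** With $a$ from (4), set $\mu=\sqrt{1+a^2}/a$ and $N=a+1/a$. Then $\mu\le N$, and

$$(1+\mu)\Gamma-\mu G=Ba(1+a^2)+\mu B(1-a^2)\sqrt{1+a^2}=BN.\tag{10}$$

For every real $r$,

$$(1+r)^2+\mu^2(1-r^2)=N^2-(r/a-a)^2\le N^2.\tag{11}$$

Write $\Delta_t=\bar g_t-g_t$ and $X_t=f+\bar g_t+\mu\Delta_t$. We have $\|\Delta_t\|^2\le1-\|\bar g_t\|^2+2\bar g_t^\top\Delta_t$. Expanding $\|X_t\|^2$ and applying (11) with $r=\|\bar g_t\|$ gives

$$\|X_t\|^2\le N^2+2\mu f^\top\Delta_t+2\mu(1+\mu)\bar g_t^\top\Delta_t.$$

Now $(1+\mu)(f+\bar g_t)=X_t+\mu(f+g_t)$ and $\|X_t\|\le N/2+\|X_t\|^2/(2N)$. By (10), whenever $q_t>0$,

$$\theta_t^\top(f+\bar g_t)\le\frac{B\|X_t\|+\mu G}{1+\mu}\le\Gamma+\frac{B\mu}N\Big(\frac{f^\top\Delta_t}{1+\mu}+\bar g_t^\top\Delta_t\Big).$$

Both error terms telescope under $\bar g_{t+1}=\bar g_t-\alpha q_t\Delta_t$:

$$\sum_tq_tf^\top\Delta_t=-\frac{f^\top\bar g_{T+1}}\alpha\le\frac1\alpha,$$

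$$\sum_tq_t\bar g_t^\top\Delta_t=\frac\alpha2\sum_tq_t^2\|\Delta_t\|^2-\frac{\|\bar g_{T+1}\|^2}{2\alpha}\le2\alpha T.$$

Hence $U\le\Gamma S+B(1/\alpha+2\alpha T)$. Together with (9), this gives

$$S\le6B/\alpha+7B\alpha mT=13B\sqrt{mT}.\qquad\square$$

### A.5 The Hard Instances

Both lower bounds use one prompt and one-step responses. Let $k=d-1$, let $a,b\in[0,1]$, and let $\mathcal V$ be a finite set of unit vectors in $\mathbb R^k$.

The teacher always gives a response with feature $(1,0)\in\mathbb R\times\mathbb R^k$. For each $v\in\mathcal V$, there is one deterministic student, with feature $(-b,\sqrt{1-b^2}\,v)$. The reward parameter is $\theta_w=B(a,\sqrt{1-a^2}\,w)$, where $\|w\|\le1$. Assumption 1 holds, and student $v$ has margin

$$c-\Delta\,v^\top w,\qquad c=Ba(1+b),\qquad\Delta=B\sqrt{(1-a^2)(1-b^2)}.\tag{12}$$

We write $v_t$ for the student played in round $t$. The KL divergence between two label distributions is a Bregman divergence of $\log(1+e^x)$, whose second derivative is at most $e^{-x}$. Hence

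$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(u))\,\|\,\mathrm{Ber}(\sigma(u'))\big)\le\tfrac12e^{-\min\{u,u'\}}(u-u')^2.\tag{13}$$

By the chain rule, the divergence between two laws of the history $(v_t,y_t)_{t\le T}$ is the expected sum of these one-round divergences.

## B Proofs for Phased PbKD

*Proof of Theorem 1.* Call a completed phase *successful* if the conclusion of Lemma 3 holds. Completed phases satisfy $\sum_j2n_j\le T$, so $\sum_j4\delta_j\le\delta$. Thus all of them succeed with probability at least $1-\delta$.

**Step 1. Gaps of surviving students.** Suppose phases $1,\dots,j$ succeed. Then $\pi^*$ survives each of them, because it is optimal for $\theta^*$. Any $\pi\in\mathcal A_{j+1}$ satisfies $J(\pi,r_\theta)\ge J(\pi^*,r_\theta)$ for some $\theta$ with $\mathrm{dist}(\theta,\theta^*)\le145\ell_j$. Therefore

$$J(\pi^*,r^*)-J(\pi,r^*)\le W_j:=\min\{2B,\ 290\ell_j\}.$$

Put $W_0=2B$.

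**Step 2. Summing over phases.** For a completed phase, let $r_j=2T/n_j\ge4$ and $K_j=\sqrt{r_j(1+\log r_j)}$. Since $\delta_j=\delta/r_j$, the value of $\eta$ in phase $j$ is at most $K_j\eta_T$.

We have $1+200\eta(1+\eta)\le(1+\eta)^{201}$, and $\log(1+Kx)\le K\log(1+x)$ for $K\ge1$. Hence $W_j\le CK_j\varepsilon_T$. Also $B\le T\varepsilon_T$, because

$$T\log(1+\eta_T)\ge T\log(1+e^B/T)\ge\log(1+e^B)\ge B.$$

If all completed phases succeed, the regret is at most

$$R:=\sum_{j\text{ started}}2n_jW_{j-1}\le4B+CT\varepsilon_T\sum_{j\text{ completed}}\sqrt{\frac{1+\log r_j}{r_j}}\le CT\varepsilon_T.$$

The last sum is bounded because the $r_j$ form a geometric sequence with ratio $1/2$ and are all at least $4$. The second inequality in the theorem follows from $\log(1+x)\le x$.

**Step 3. Expected regret.** Suppose the first failure occurs in phase $j$. The regret through that phase is at most $R$. All later students lie in $\mathcal A_j$, so the later regret is at most $TW_{j-1}$. Thus

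$$\mathbb E[\mathrm{Reg}_T]\le R+\sum_j4\delta_jTW_{j-1}\le(1+\delta)R.\qquad\square$$

*Proof of Theorem 2.* Set $\Delta=\varepsilon_T/5$, and take $a=b=\sqrt{1-\Delta/B}$ in (12). Then $c\ge2Ba^2=2B-2\Delta$, so all margins are at least $2B-3\Delta$.

With $x=\log(1+\eta_T)$, we have $\Delta e^{3\Delta/2}\le xe^{x/2}/5\le(e^x-1)/5=\eta_T/5$. Therefore

$$\iota:=Te^{-2B+3\Delta}\Delta^2\le d\,(d+\log(1/\delta))/25.$$

**Case 1: $\log(1/\delta)\le d$.** Since $k\ge2d/3$, we have $\iota\le k^2/4$. Let $\mathcal V=\{\pm k^{-1/2}\}^k$, and draw $w$ uniformly from $\mathcal V$.

Flipping one coordinate of $w$ changes every margin by $2\Delta/k$. By (13), the two history laws have divergence at most $2\iota/k^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaging over $w$ gives $\mathbb P(v_{t,i}\ne w_i)\ge1/4$ for every $t$ and $i$.

The regret equals

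$$\mathrm{Reg}_T=\frac{2\Delta}k\sum_{t,i}\mathbf 1\{v_{t,i}\ne w_i\}.$$

Its mean is at least $\Delta T/2$, and it never exceeds $2\Delta T$. Hence it is at least $\Delta T/4$ with probability at least $1/7>\delta$. The same then holds for some fixed $w$.

**Case 2: $\log(1/\delta)>d$.** Since $k-1\ge d/3$, we have $\iota\le(k-1)\log(1/\delta)$. Let $\mathcal V=\{e_1,\dots,e_k\}$ and $w=e_1/3$. Under $w$, some student $e_i$ with $i\ne1$ is played at most $T/(k-1)$ times in expectation.

Put $w'=e_1/3+2e_i/3$. Only the margin of student $e_i$ changes, so (13) gives

$$\mathrm{KL}(\mathbb P_w\|\mathbb P_{w'})\le\frac{2\iota}{9(k-1)}\le\frac29\log\frac1\delta.$$

Let $E$ be the event that $e_1$ is played at most $T/2$ times. The regret is at least $\Delta T/6$ on $E$ under $w$, and on $E^c$ under $w'$. By the Bretagnolle–Huber inequality, one of these events has probability at least $\delta^{2/9}/4$. This exceeds $\delta$ for $\delta\le1/8$.

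In both cases, $\mathrm{Reg}_T\ge\Delta T/6=T\varepsilon_T/30$ with probability greater than $\delta$. $\square$

## C Proofs for Gap-Aware PbKD

*Proof of Theorem 3.* Work on the event of Lemma 4, and let $h_t=\theta^*-\theta_t$.

**Step 1. Decomposing the regret.** The pair $(\theta^*,\pi^*)$ is feasible in each round, so

$$J(\pi^*,r^*)-J(\pi^t,r^*)\le\frac1T+4B\,\mathbb P_{\pi^*}(|u|>G)+\mathbb E_{\pi^t}\big[h_t^\top z-4B\,\mathbf 1\{|\theta_t^\top z|>G\}\big].$$

The expression in brackets is nonpositive if $|\theta_t^\top z|>G$. It is also nonpositive if $|\theta_t^\top z|\le G$ and $u<-\Gamma-2$, because $G\le\Gamma$. It is therefore at most

$$|h_t^\top z|\,\mathbf 1\{|u|\le\Gamma+2\}+4B\,\mathbf 1_{\mathcal S_t}.$$

By Lemma 5, the second term contributes at most $52B^2\sqrt{mT}$ over all rounds.

**Step 2. Moderate margins.** Let

$$A_t=\mathbb E_{\pi^t}[\mathbf 1\{|u|\le\Gamma+2\}zz^\top],\qquad\Sigma_t=4I+\sum_{s<t}A_s.$$

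Since $|h_t^\top z|\le4B$ and $\|h_t\|\le2B$, inequality (6) gives $\|h_t\|_{\Sigma_t}^2\le16B^2(1+m)\le32B^2m$.

Put $x_t=\mathrm{tr}(\Sigma_t^{-1}A_t)\le1$. Then

$$x_t\le2\log(1+x_t)\le2\log\frac{\det\Sigma_{t+1}}{\det\Sigma_t},$$

so $\sum_tx_t\le2d\log(1+T)$. By Cauchy–Schwarz,

$$\sum_t\mathbb E_{\pi^t}\big[|h_t^\top z|\mathbf 1\{|u|\le\Gamma+2\}\big]\le\sum_t\|h_t\|_{\Sigma_t}\sqrt{x_t}\le8B\sqrt{mTd\log(1+T)}.$$

Substituting $m=96e^{\Gamma+3}\beta$ completes the proof. $\square$

*Proof of Theorem 4.*

**Step 1. The instance.** Use (12) with $a$ from (4) and $b=a^2$. Then $c=\Gamma$ and $c-\Delta=G$.

If $\Delta<2$, decrease $a$, keeping $b=a^2$, until $\Delta=2$. This happens before $a$ reaches $1/\sqrt3$, where $\Delta=4B/(3\sqrt3)>2$. After this change, $c\ge2Ba^2\ge2B-2\Delta=2B-4$. In either case,

$$c\ge\Gamma-4,\qquad2\le\Delta\le B,\qquad0\le c-\Delta\le G.$$

Let $\mathcal V=\{\pm k^{-1/2}\}^k$, and draw $w$ uniformly from $\mathcal V$. The best student is $v=w$. Its margin is $c-\Delta$, so the capacity gap is at most $G$.

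Let $E$ be the event that $\Delta v_t^\top w>1$ for some $t\le T$. Outside $E$, each round has regret at least $\Delta-1\ge1$. It suffices to prove $\mathbb P(E)\le1/2$.

**Step 2. A clipped model.** Replace each margin by $\max\{c-1,\ c-\Delta v^\top w\}$. Every pair of $w$ and a history outside $E$ has the same probability in both models. So $\mathbb P(E)$ is unchanged, and we may work in the clipped model.

By (13), flipping one coordinate of $w$ changes the law of the history $\mathcal H$ by at most $2Te^{1-c}\Delta^2/k^2$ in KL divergence. By convexity, the divergence from either law to their equal mixture is at most half of this. Since the coordinates of $w$ are independent, the mutual information satisfies

$$I(w;\mathcal H)\le\sum_{i=1}^kI(w_i;\mathcal H\mid w_{-i})\le\frac{Te^{1-c}\Delta^2}k\le\frac k{16B^2}.$$

**Step 3. Comparison with blind search.** Let $\mathbb P_0$ be the product of the marginal laws of $w$ and $\mathcal H$. Hoeffding's inequality and a union bound give $\mathbb P_0(E)\le Te^{-k/(2B^2)}$. Since $k\ge100B^3$,

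$$\log T\le2\log k+2B\le k/(4B^2).$$

Hence $\mathbb P_0(E)\le e^{-k/(4B^2)}$.

Data processing applied to the indicator of $E$ gives

$$I(w;\mathcal H)\ge\mathbb P(E)\log\frac1{\mathbb P_0(E)}-\log2.$$

Therefore $\mathbb P(E)\le\frac14+\frac{4B^2\log2}k\le\frac12$. Averaging over $w$ shows that some fixed $w$ has $\mathbb P(\mathrm{Reg}_T\ge T)\ge1/2$. $\square$
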